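# A short proof of the convergence of the spline smoothing homotopy for nonconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Yu and Zhao proved that, for almost every starting point in a suitable interior region, the spline smoothing homotopy has a bounded path leading to Karush–Kuhn–Tucker (KKT) points. Their hypotheses are $C^{2,1}$ data, a bounded feasible set with a strictly feasible point, positive independence of the active gradients, and the weak normal cone condition. We give a short, self-contained proof under the same hypotheses. One inequality yields the regularity of the smoothed boundary, its weak normal cone condition and an explicit bound on the multiplier. The path is a level set of an explicit map whose critical set has measure zero, so an elementary covering estimate replaces the parameterized Sard theorem.

**Keywords:** nonconvex programming; homotopy method; cubic spline; weak normal cone condition

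**AMS Subject Classifications:** 90C30; 65H20

## 1. Introduction

Given $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, we study the problem

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0. \tag{1}$$

Write $g_{\max}=\max_i g_i$, $\Omega=\{g_{\max}\le0\}$, $\Omega^0=\{g_{\max}<0\}$ and $\partial\Omega=\Omega\setminus\Omega^0$. The active set at $x$ is $B(x)=\{i:g_i(x)=0\}$. A point $x\in\Omega$ is a *KKT point* if some $y\in\mathbb R^m$ satisfies

$$\nabla f(x)+\sum_{i=1}^m y_i\nabla g_i(x)=0,\qquad y_i\ge0,\quad y_ig_i(x)=0\quad(1\le i\le m). \tag{2}$$

Feng, Lin and Yu [1] constructed an interior homotopy path to a KKT point under the normal cone condition. Yu, Feng and Zhang [2] weakened this condition and merged the constraints into a single aggregate constraint, an approach developed further by Zhou and Yu [3]. Dong, Yu and Zhao [4] merged the constraints by means of the cubic spline of Zhao, Wang and Mou [5], which involves only the constraints close to the maximum.

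The main result of [4] is its Theorem 4.5. The proof there rests on cell-by-cell formulas for the gradient and Hessian of the spline, and on a parameterized form of Bates's refinement [6] of Sard's theorem. It then examines five possible endings of the path. For the hardest one, an unbounded multiplier, it refers to the proof of Theorem 2.9 in [2].

We prove the whole theorem, under its original assumptions (A1)–(A4) recalled in Section 4, with three simplifications.

- The gradient of the spline is written in one line as a convex combination. No Hessian formula is needed.
- A single inequality, (7), gives both geometric assertions of the theorem and bounds the multiplier on the entire zero set. No case analysis of endings is needed.
- The homotopy equation is solved for the starting data, and the relevant Jacobian determinant is a polynomial in the multiplier. Neither Sard's theorem nor Bates's theorem is needed.

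Beyond calculus and elementary measure theory, we use only the classification of one-dimensional manifolds. The overall plan, to follow a regular zero curve inside an a priori bound, is that of Chow, Mallet-Paret and Yorke [7], as in [1–4]. The compactness argument behind (7) is a combined, quantitative version of those in [4, Propositions 4.2 and 4.3].

Section 2 contains two lemmas on curves and critical values. Section 3 treats the spline. Section 4 proves the theorem, and Section 5 closes with two remarks.

## 2. Curves and critical values under $C^{1,1}$ smoothness

A map is $C^{r,1}$ if it is $C^r$ and its derivatives of order $r$ are locally Lipschitz. A point is *critical* for a map into $\mathbb R^d$ if the Jacobian there has rank less than $d$. A *regular value* is a point that is not the image of a critical point. A *null set* is a set of Lebesgue measure zero, and a *smooth curve* is a one-dimensional $C^1$ submanifold, possibly with boundary (see Remark 2).

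**Lemma 2.1** (classification of curves; see [8, Appendix]). *A connected smooth curve is diffeomorphic to a circle or an interval. In particular, if it has exactly one boundary point, it is diffeomorphic to $[0,\infty)$.*

The next lemma is a standard covering estimate from the theory of critical values; compare [6, 9, 10].

**Lemma 2.2.** *Let $U\subset\mathbb R^{d+1}$ be open and let $\Phi:U\to\mathbb R^d$ be $C^{1,1}$. If the critical set $C$ of $\Phi$ is null, then so is $\Phi(C)$.*

*Proof.* It suffices to treat $C\cap Q$ for a closed cube $Q\subset U$. Let $L$ bound both the norm and the Lipschitz constant of $D\Phi$ on $Q$. Suppose that a ball $E$ of diameter $r$ contains a point $u\in C\cap Q$. For $v\in E\cap Q$,

$$\|\Phi(v)-\Phi(u)\|\le Lr,\qquad \|\Phi(v)-\Phi(u)-D\Phi(u)(v-u)\|\le Lr^2 .$$

The range of $D\Phi(u)$ lies in a hyperplane. Hence $\Phi(E\cap Q)$ lies in a box of volume $(2Lr)^{d-1}\cdot2Lr^2=(2L)^dr^{d+1}$. The null set $C\cap Q$ can be covered by balls with $\sum r^{d+1}$ as small as we please, so its image is null. $\square$

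## 3. The cubic spline approximation of the max function

For $z\in\mathbb R^m$ and $\varepsilon>0$, put $h_l=lz_{l+1}-\sum_{j\le l}z_j+\varepsilon$ for $0\le l<m$. Then

$$h_0=\varepsilon,\qquad h_{l-1}-h_l=l(z_l-z_{l+1})\quad(1\le l<m). \tag{3}$$

Let $u_+=\max\{u,0\}$, and let $z^\downarrow$ be $z$ sorted in decreasing order. Define

$$S(z,\varepsilon)=z_1+\frac1{3\varepsilon^2}\sum_{l=1}^{m-1}\frac{(h_l)_+^3}{l(l+1)},\qquad s(z,\varepsilon)=S(z^\downarrow,\varepsilon). \tag{4}$$

This is the spline $s_3^2$ of [4, 5]. Indeed, at $z^\downarrow$ the $h_l$ are nonincreasing by (3). On the cell $\triangle_{i_1\dots i_k}(\varepsilon)$ of [4], the $k$ largest coordinates are $z_{i_1}\ge\dots\ge z_{i_k}$, and $h_{k-1}\ge0\ge h_k$ (the last inequality is absent if $k=m$). The positive parts therefore select the terms $l<k$, which gives the formula used on that cell.

A *probability vector* has nonnegative entries with sum one. The following properties are essentially those in [4, 5]; we prove them directly from (4).

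**Proposition 3.1.**

(a) *$\max_i z_i\le s(z,\varepsilon)\le\max_i z_i+\varepsilon/3$.*

(b) *$s$ is $C^{2,1}$ on $\mathbb R^m\times(0,\infty)$.*

(c) *$p=\nabla_zs(z,\varepsilon)$ is a probability vector, and $p_i=0$ whenever $z_i\le\max_jz_j-\varepsilon$.*

*Proof.* (a) For sorted $z$ we have $h_l\le\varepsilon$, and $\sum_l 1/(l(l+1))\le1$.

(b) The function $S$ is $C^{2,1}$ because $u_+^3$ is. Put $q_l=(h_l)_+^2/\varepsilon^2$ for $l<m$, $q_m=0$, and $v_l=(e_1+\dots+e_l)/l$, where the $e_j$ are the coordinate vectors. Since $\nabla_zh_l=l(l+1)(v_{l+1}-v_l)$ and $q_0=1$,

$$\nabla_zS=v_1+\sum_{l=1}^{m-1}q_l(v_{l+1}-v_l)=\sum_{l=1}^m(q_{l-1}-q_l)\,v_l. \tag{5}$$

Thus $\partial_lS-\partial_{l+1}S=(q_{l-1}-q_l)/l$, which vanishes on the hyperplane $z_l=z_{l+1}$ by (3). So the first normal derivative of $S$ vanishes along this hyperplane, and so do the tangential derivatives of that normal derivative. All other derivatives of order at most two are unchanged by reflection in the hyperplane. Hence $S$ and its reflection agree there to second order.

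Two permutations that sort the same $z$ differ by swaps of equal adjacent coordinates. The $m!$ pieces of $s$ therefore agree to second order wherever they meet, and $s$ is $C^2$. Its Hessian is locally Lipschitz, because every segment splits into finitely many subsegments that each lie in one piece.

(c) By symmetry, assume that $z$ is sorted. Then $1=q_0\ge\dots\ge q_m=0$, so (5) is a convex combination of the probability vectors $v_l$. If $z_i\le z_1-\varepsilon$, then $h_{i-1}\le0$. In that case only terms with $l<i$ occur in (5), and their $i$th entries vanish. $\square$

Set $\hat g(x,\varepsilon)=s(g(x),\varepsilon)$, so that

$$g_{\max}(x)\le\hat g(x,\varepsilon)\le g_{\max}(x)+\varepsilon/3. \tag{6}$$

From now on, $\nabla$ denotes differentiation in $x$. The next property is known as gradient consistency in the smoothing literature [11].

**Proposition 3.2.** *Let $g$ be $C^1$, $x_k\to x$ and $\varepsilon_k\to0^+$. Then $\hat g(x_k,\varepsilon_k)\to g_{\max}(x)$. Along a subsequence, $\nabla\hat g(x_k,\varepsilon_k)\to\sum_ip_i\nabla g_i(x)$, where $p$ is a probability vector supported on $\{i:g_i(x)=g_{\max}(x)\}$.*

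*Proof.* The first claim follows from (6). For the second, apply the chain rule and take a convergent subsequence of the probability vectors $\nabla_zs(g(x_k),\varepsilon_k)$. If $g_i(x)<g_{\max}(x)$, their $i$th entries are eventually zero by Proposition 3.1(c). $\square$

## 4. The homotopy and its path

The hypotheses are those of [4].

- **(A1)** $f$ and $g$ are $C^{2,1}$.
- **(A2)** $\Omega$ is bounded and $\Omega^0\neq\emptyset$.
- **(A3)** If $x\in\partial\Omega$ and $\sum_{i\in B(x)}y_i\nabla g_i(x)=0$ with all $y_i\ge0$, then all $y_i=0$.
- **(A4)** (Weak normal cone condition.) Some closed set $\hat\Omega\subset\Omega^0$ with nonempty interior $\hat\Omega^0$ contains no point $x+\sum_{i\in B(x)}y_i\nabla g_i(x)$ with $x\in\partial\Omega$, $y_i\ge0$ and $\sum y_i>0$.

In particular, $\Omega$ and $\hat\Omega$ are compact.

For $\theta\in(0,1]$ and $t>0$, let $G(x,t)=\hat g(x,\theta t)$. This $C^{2,1}$ function is called $\hat g_\theta$ in [4]. Let $\Omega_\theta(t)$, $\Omega_\theta(t)^0$ and $\partial\Omega_\theta(t)$ be the sets where $G(\cdot,t)\le0$, $G(\cdot,t)<0$ and $G(\cdot,t)=0$, respectively. By (6), $\Omega_\theta(t)\subset\Omega$.

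The boundary $\partial\Omega_\theta(t)$ is *regular* if $\nabla G(\cdot,t)$ has no zero on it. The set $\Omega_\theta(t)$ satisfies the *weak normal cone condition with respect to* $N\subset\Omega_\theta(t)^0$ if $x+\beta\nabla G(x,t)\notin N$ for all $x\in\partial\Omega_\theta(t)$ and $\beta>0$.

**Proposition 4.1.** *Assume (A1)–(A4). For every sufficiently small $\theta\in(0,1]$, all $t\in(0,1]$ and all $a\in\hat\Omega$, we have $G(a,t)<0$ and*

$$\|\alpha(x-a)+\beta\nabla G(x,t)\|\ge\theta(\alpha+\beta)\qquad\text{whenever }\ \alpha,\beta\ge0,\ \ -\theta\le G(x,t)\le0. \tag{7}$$

*Proof.* The first claim follows from (6), since $\max_{\hat\Omega}g_{\max}<0$.

Suppose that (7) fails along a sequence $\theta_k\to0$. Normalize the counterexamples so that $\alpha_k+\beta_k=1$, and note that $x_k\in\Omega$ and $\theta_kt_k\to0$. By compactness and Proposition 3.2, a subsequence gives in the limit

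$$\alpha(x-a)+\beta\sum_{i\in B(x)}p_i\nabla g_i(x)=0 .$$

Here $x\in\partial\Omega$, $a\in\hat\Omega$, $\alpha+\beta=1$, and $p$ is a probability vector supported on $B(x)$. Since $x\ne a$, we have $\beta>0$. If $\alpha=0$, this contradicts (A3). If $\alpha>0$, then $a=x+(\beta/\alpha)\sum p_i\nabla g_i(x)$, which contradicts (A4). $\square$

Fix such a $\theta$. For $w=(x,\lambda)$ and $w^0=(x^0,\lambda^0)\in\hat\Omega^0\times(0,\infty)$, the spline smoothing homotopy of [4] is

$$H_{w^0}(w,t)=\begin{pmatrix}(1-t)\bigl(\nabla f(x)+\lambda\nabla G(x,t)\bigr)+t(x-x^0)\\ \lambda G(x,t)-t\lambda^0G(x^0,1)\end{pmatrix}. \tag{8}$$

Let $Z=H_{w^0}^{-1}(0)$ be its zero set in $\Omega\times[0,\infty)\times(0,1]$. Put

$$c=-\lambda^0G(x^0,1)>0,\qquad M=\max_\Omega\|\nabla f\|,\qquad \Lambda=\max\{c,M\}/\theta .$$

**Proposition 4.2.** *Assume (A1)–(A4). Every point of $Z$ satisfies $G(x,t)<0$ and $0<\lambda\le\Lambda$. The only point of $Z$ with $t=1$ is $(w^0,1)$.*

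*Proof.* The second equation reads $\lambda G=-tc$, so $\lambda>0$ and $G<0$. If $G<-\theta$, it also gives $\lambda\le c/\theta$. Otherwise (7) and the first equation give

$$\theta\bigl(t+(1-t)\lambda\bigr)\le\|t(x-x^0)+(1-t)\lambda\nabla G\|=(1-t)\|\nabla f(x)\|\le(1-t)M .$$

This forces $t<1$ and then $\lambda\le M/\theta$. Finally, at $t=1$ the two equations give $x=x^0$ and $\lambda=\lambda^0$. $\square$

**Proposition 4.3.** *Assume (A1)–(A4). For almost every $w^0\in\hat\Omega^0\times(0,\infty)$, the set $Z$ is a smooth curve, possibly disconnected, whose only boundary point is $(w^0,1)$.*

*Proof.* On the open set $U=\{(x,\lambda,t)\in\mathbb R^{n+2}:t>0,\ G(x,t)<0\}$, define the $C^{1,1}$ map

$$\Phi(w,t)=\Bigl(x+\frac{1-t}{t}\bigl(\nabla f(x)+\lambda\nabla G(x,t)\bigr),\ \frac{\lambda G(x,t)}{t}\Bigr)\in\mathbb R^{n+1}.$$

Then $H_{w^0}(w,t)=t\bigl(\Phi(w,t)-\Phi(w^0,1)\bigr)$. On the level set $\{\Phi=\Phi(w^0,1)\}$ we have $x\in\Omega$ and $\lambda>0$. Together with Proposition 4.2, this shows that $Z$ is exactly the part of this level set where $t\le1$.

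Critical points of $\Phi$ are zeros of

$$J=\det\frac{\partial\Phi}{\partial w}=\det\begin{pmatrix}I+\frac{1-t}t(\nabla^2f+\lambda\nabla^2G)&\frac{1-t}t\nabla G\\[2pt] \frac\lambda t\nabla G^{T}&\frac Gt\end{pmatrix}.$$

For fixed $(x,t)$, this is a polynomial in $\lambda$ with constant term

$$\frac{G(x,t)}t\,\det\Bigl(I+\frac{1-t}t\nabla^2f(x)\Bigr).$$

For each $x$, the last determinant vanishes for at most $n$ values of $t$. For any other $t$ with $G(x,t)<0$, only finitely many $\lambda$ give $J=0$. By Fubini's theorem the critical set of $\Phi$ is null, and by Lemma 2.2 so is its image.

The map $w^0\mapsto\Phi(w^0,1)=(x^0,\lambda^0G(x^0,1))$ is a diffeomorphism from $\hat\Omega^0\times(0,\infty)$ onto $\hat\Omega^0\times(-\infty,0)$. Hence $\Phi(w^0,1)$ is a regular value for almost every $w^0$. For such $w^0$, the implicit function theorem shows that the level set is a smooth curve without boundary. It meets $t=1$ only at $(w^0,1)$. There $J=G(x^0,1)\ne0$, so the curve is locally a graph over $t$. Restricting to $t\le1$ thus creates exactly one boundary point. $\square$

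We can now prove [4, Theorem 4.5]. The neighbourhood of $\hat x\in\hat\Omega^0$ in that statement can be taken to be $\hat\Omega^0$ itself, with $\theta$ independent of $\hat x$.

**Theorem 4.4.** *Assume (A1)–(A4), and let $N=\hat\Omega^0$. For every sufficiently small $\theta\in(0,1]$ the following statements hold.*

(a) *For all $t\in(0,1]$, we have $N\subset\Omega_\theta(t)^0$, the boundary $\partial\Omega_\theta(t)$ is regular, and $\Omega_\theta(t)$ satisfies the weak normal cone condition with respect to $N$.*

(b) *For almost every $w^0=(x^0,\lambda^0)\in N\times(0,\infty)$, the set $H_{w^0}^{-1}(0)$ contains a bounded smooth curve $\Gamma$ that starts at $(w^0,1)$ and along which $t\to0$.*

(c) *The curve $\Gamma$ has a limit point on the hyperplane $t=0$. For every such limit point $(x^*,\lambda^*,0)$, the point $x^*$ is a KKT point of (1).*

*Proof.* Take $\theta$ as in Proposition 4.1.

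(a) The inclusion is the first claim of that proposition. On $\partial\Omega_\theta(t)$, inequality (7) gives regularity when $(\alpha,\beta)=(0,1)$, and the weak normal cone condition when $\alpha=1$.

(b) Take $w^0$ as in Proposition 4.3, and let $\Gamma$ be the component of $Z$ containing $(w^0,1)$. It is bounded by Proposition 4.2. By Lemma 2.1, there is a diffeomorphism $\gamma:[0,\infty)\to\Gamma$ with $\gamma(0)=(w^0,1)$.

For $\tau\in(0,1]$, the set $Z\cap\{t\ge\tau\}$ is the zero set of the continuous map $H_{w^0}$ in $\Omega\times[0,\Lambda]\times[\tau,1]$, so it is compact. Since $\Gamma$ is closed in $Z$, the set $\gamma^{-1}(\{t\ge\tau\})$ is compact too. Hence $t<\tau$ eventually along $\gamma$, which means that $t\to0$.

(c) A limit point exists by (b). Let $(x_k,\lambda_k,t_k)\in\Gamma$ converge to $(x^*,\lambda^*,0)$. Then $x^*\in\Omega$ and $\lambda^*\ge0$. Passing to the limit in (8) along the subsequence of Proposition 3.2, we obtain

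$$\nabla f(x^*)+\lambda^*\sum_ip_i\nabla g_i(x^*)=0,\qquad\lambda^*g_{\max}(x^*)=0,$$

where $p_i\ge0$ and $p_ig_i(x^*)=p_ig_{\max}(x^*)$ for every $i$. Thus $y=\lambda^*p$ satisfies (2). $\square$

## 5. Remarks

**Remark 1.** The bound $\lambda\le\Lambda$ holds for every $w^0\in\hat\Omega^0\times(0,\infty)$ and on every component of $Z$. Only Proposition 4.3 discards a null set of starting points.

**Remark 2.** The proof in [4] treats the homotopy map as $C^{2,1}$. Because this map contains $\nabla f$ and $\nabla G$, assumption (A1) makes it only $C^{1,1}$, which is all that we used. Accordingly, "smooth" in the theorem cannot be strengthened to $C^2$.

To see this, take $n=m=1$, $f(x)=x_+^3-x$, $g(x)=x^2-1$ and $\hat\Omega=[-\frac12,\frac12]$. Assumptions (A1)–(A4) hold, $G=g$, and the only KKT point is $1/\sqrt3$. A path with $x^0<0$ must therefore cross $x=0$, and it does so with $t<1$. Eliminating $\lambda$ from (8) gives

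$$3x_+^2=1-\frac{2tcx}{1-x^2}-\frac{t(x-x^0)}{1-t}.$$

At $x=0$, the $t$-derivative of the right side is $x^0/(1-t)^2\ne0$, so the path is locally a graph over $x$. If the path were $C^2$, then $t$ would be a $C^2$ function of $x$ near $0$. The same would then hold for $x_+^2$, which is false.
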